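\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mc}{\widetilde{\mathcal{M}}}
\newcommand{\Tc}{\widetilde{\mathcal{T}}}
\newcommand{\HDA}{\mathrm{HDA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\large Consistency of Stepwise Factor Selection: A Tangency Portfolio Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Feng, Lan, Wang, and Zhang select an asset pricing model by adding and then deleting factors, with an alpha test deciding when to stop. We give a short proof of their theorem that this procedure recovers the optimal model. The Sharpe ratio shortfall and the pricing errors of every model are both governed by the part of the sample tangency portfolio that the model omits. Estimating this one portfolio therefore settles every step of the procedure. The proof needs no limit law for the test and no union bound over models. It covers every baseline model, widens the range of thresholds, and improves the bound on the number of forward steps.
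\end{abstract}

\section{Introduction}

A set of traded factors prices the other available factors exactly when it attains their joint maximal Sharpe ratio \citep{GRS,BS}. \citet{FLWZ}, hereafter FLWZ, turn this fact into a selection procedure. Forward stepwise evaluation (FSE) adds the factor that raises the Sharpe ratio most, until the high-dimensional alpha (HDA) test of \citet{PY} accepts. Backward stepwise evaluation (BSE) then deletes the least useful factor for as long as the test keeps accepting. Their main result, Theorem 2, says that the output is the optimal model with probability tending to one. Their Theorem 1 is the supporting screening result for FSE.

The difficulty is that each model visited depends on the data, and there are $2^N$ possible models. We show that a single estimated vector controls all of them.

\subsection{Our Methodology}

Let $\wh w=\wh\Sigma^{-1}\wh\mu$ be the sample tangency weights of all $N$ factors. The alphas left by a model equal its residual covariance matrix times the weights that it omits. If $\wh\Sigma$ is well conditioned, the model's squared Sharpe ratio shortfall and the quadratic form in its HDA statistic are thus both comparable to the sum of its squared omitted weights.

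Each risk factor has a squared weight of order at least $N^{-n_2}$, where $n_2$ is the signal exponent of FLWZ. All other squared weights together are $O_p(N/T)$, which is of smaller order. This gap determines both what BSE deletes and where the two passes stop.

\paragraph{Contribution and comparison with existing methods.}
The only earlier proof that we know is that of FLWZ. It combines a sparse eigenvalue lemma obtained by a union bound over models, uniform estimates from \citet{FLY}, a contradiction argument modeled on \citet{Wang}, and the limit law of the HDA statistic under alternatives. We use none of these. Our ingredients are block elimination, second and fourth moments, and two textbook inequalities stated in Appendix \ref{sec:notation}. The argument also supplies two steps that FLWZ leave implicit: the bounds hold for data-dependent models, and BSE deletes every redundant factor before it proposes a risk factor.

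\subsection{Theoretical Findings}\label{sec:findings}

We prove selection consistency from any baseline, with equal or different thresholds in the two passes. The lower bound $\sqrt N\log N$ on the backward threshold is relaxed to any order larger than $\sqrt N$. The forward path collects all risk factors in $O(N^{n_2})$ steps, compared with $O(N^{n_1+2n_2})$ in FLWZ.

Three points in the printed statements need care. In each case, Appendix \ref{sec:examples} shows that the unqualified statement is false.
\begin{enumerate}
\item The maximal Sharpe ratio must be bounded. FLWZ invoke this in their proof of Theorem 1 without listing it among the assumptions. We list it.
\item In the condition $z\lesssim TN^{-1/2-n_2}$, the implied constant must be small enough.
\item The size bound in their Theorem 1 holds for the first model on the forward path that contains all risk factors, which is the model their proof bounds. For the model at which FSE stops, it fails at any fixed significance level. We prove it for the stopped model when the threshold is of larger order than $\sqrt N$, and make no size claim for smaller thresholds. Our proof of selection consistency does not use a size bound.
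\end{enumerate}

\subsection{Other Related Literature}

The identities in Lemma \ref{lem:algebra} are classical; see \citet{TB}, \citet{GRS}, and \citet{Stevens}. \citet{BJ} interprets tangency weights as regression coefficients, and \citet{UT} use that interpretation to screen assets with the Lasso. \citet{BCLT} study forward selection in Fama--MacBeth regressions.

Our argument also draws on variable selection in linear regression. \citet{ZL} base consistent selection on a single fit of the full model. \citet{DK} analyze forward regression through the eigenvalues of residual covariance matrices. Closest to our backward step are \citet{CB} and \citet{AG}, who show that backward elimination finds the true support when the noise is small relative to the smallest coefficient. What we add is that the same coefficient vector also controls the HDA stopping rule, at every model size.

Section \ref{sec:method} describes the procedure and states the theorems, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the assumptions and the complete proofs. Appendix \ref{sec:examples} gives the counterexamples, on which the proofs do not rely.

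\section{Methodology: Stepwise Evaluation}\label{sec:method}

\subsection{Efficient Factor Models and the Optimal Model}

We observe factor returns $F_t=(f_{1,t},\dots,f_{N,t})^\top$ for $1\le t\le T$, with mean $\mu$ and covariance matrix $\Sigma$. A model is a subset $\M$ of $\F=\{1,\dots,N\}$, and $\Mc$ is its complement. Its spanning regression is
\begin{equation}\label{eq:span}
F_{\Mc,t}=\alpha(\M)+\beta(\M)^\top F_{\M,t}+\varepsilon_t(\M).
\end{equation}
The alphas, the residual covariance matrix, and the maximal squared Sharpe ratio are
\begin{gather*}
\alpha(\M)=\mu_{\Mc}-\Sigma_{\Mc\M}\Sigma_{\M\M}^{-1}\mu_\M,\qquad
\Omega(\M)=\Sigma_{\Mc\Mc}-\Sigma_{\Mc\M}\Sigma_{\M\M}^{-1}\Sigma_{\M\Mc},\\
\theta(\M)=\mu_\M^\top\Sigma_{\M\M}^{-1}\mu_\M .
\end{gather*}
Products over an empty index set are zero matrices. Hats denote the same quantities computed from the sample mean $\wh\mu$ and from $\wh\Sigma=T^{-1}\sum_t(F_t-\wh\mu)(F_t-\wh\mu)^\top$. The optimal model $\T\neq\emptyset$ is the smallest model that prices the remaining factors, in the sense of Assumption \ref{as:alpha}. Its members are the risk factors.

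For a model that omits $n=|\Mc|\ge1$ factors, the test statistic is
\begin{equation}\label{eq:hda}
\HDA(\M)=\frac{TQ(\M)/\{1+\wh\theta(\M)\}-n}{\sqrt{2n\,\kappa(\M)}},
\qquad
Q(\M)=\sum_{j\notin\M}\frac{\wh\alpha_j(\M)^2}{\wh\Omega_{jj}(\M)},
\end{equation}
where $\kappa(\M)=1+(n-1)\wh\rho^{\,2}$. The correction $\wh\rho^{\,2}$ of \citet{PY} is the average squared correlation between distinct sample residuals, after small correlations are set to zero. The cutoff is irrelevant for us. The full model leaves nothing to test, so we put $\HDA(\F)=-\infty$.

\subsection{Forward Stepwise Evaluation}

Start from any baseline $\mathcal S_0=\M_b$. Obtain $\mathcal S_{k+1}$ from $\mathcal S_k$ by adding a factor that maximizes the resulting $\wh\theta$. FSE returns the first model on this path with $\HDA<z_1$, denoted by $\M_b^F$. Let
\[
k^*=\min\{k:\T\subset\mathcal S_k\}.
\]
In both theorems, $c_0>0$ is the constant of Lemma \ref{lem:gap}. It depends only on the constants in the assumptions.

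\begin{theorem}[Screening Consistency]\label{thm:screen}
Let Assumptions \ref{as:rate}--\ref{as:sharpe} hold and let $z_1\le c_0TN^{-1/2-n_2}$. For some constant $C$,
\[
P\big(\T\subset\M_b^F\ \text{ and }\ k^*\le CN^{n_2}\big)\to1 .
\]
If also $z_1/\sqrt N\to\infty$, then $P(\M_b^F=\mathcal S_{k^*})\to1$.
\end{theorem}

In the latter case $|\M_b^F|\le|\M_b|+CN^{n_2}$ with probability tending to one. This is $O(N^{n_1+2n_2})$ whenever the baseline itself has that size.\footnote{If the first test is run only after one addition, as in Algorithm 1 of FLWZ, replace $k^*$ by $\max(k^*,1)$. The proofs are unchanged.}

\subsection{Backward Stepwise Evaluation}

Start from $\M_b^F$. At each step, propose the one-factor deletion that leaves the largest $\wh\theta$. If the proposed model has $\HDA>z_2$, stop and return the current model, denoted by $\M_b^{F+B}$. Otherwise make the deletion and repeat.

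\begin{theorem}[Selection Consistency]\label{thm:select}
Let Assumptions \ref{as:rate}--\ref{as:sharpe} hold, let $z_1,z_2\le c_0TN^{-1/2-n_2}$, and let $z_2/\sqrt N\to\infty$. For every baseline model,
\[
P\big(\M_b^{F+B}=\T\big)\to1 .
\]
\end{theorem}

The condition $z_2\gtrsim\sqrt N\log N$ of FLWZ is a special case.

\section{Conclusion}\label{sec:conclusion}

Stepwise evaluation ranks models by one criterion and tests them by another, but both criteria measure omitted tangency weight. Its consistency follows from the gap between the weight of the weakest risk factor and the combined weight of all redundant factors.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Notation}\label{sec:notation}

Limits are taken as $N,T\to\infty$, and ``w.h.p.''\ means with probability tending to one. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and a bar denotes an average over $t$. Inclusions need not be strict. We use two standard inequalities, in which $C$ is an absolute constant.

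\emph{Davydov's inequality} \citep{Davydov}. If the $\sigma$-fields of random variables $X$ and $Y$ have strong mixing coefficient $m$, then
\begin{equation}\label{eq:dav}
|\mathrm{Cov}(X,Y)|\le Cm^{1/2}(EX^4\,EY^4)^{1/4}.
\end{equation}

\emph{Rudelson's inequality} (\citealp{Rudelson}; in the form of \citealp[Theorem 5.48]{Vershynin}). Let $X_1,\dots,X_T$ be independent vectors in $\mathbb R^N$, $N\ge2$, with $EX_tX_t^\top=\Gamma$. Then
\begin{equation}\label{eq:rud}
E\big\|\overline{XX^\top}-\Gamma\big\|\le C\big(\sqrt{\|\Gamma\|\Delta}+\Delta\big),
\qquad \Delta=\frac{\log N}{T}\,E\max_{t\le T}\|X_t\|^2 .
\end{equation}

\subsection{Technical Assumptions}

Assumptions \ref{as:rate}--\ref{as:resid} are the parts that we need of the assumptions with the same numbers in FLWZ. As there, they refer to regression \eqref{eq:span} for an arbitrary candidate model, with bounds that do not depend on the model.

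\begin{assumption}[Rate]\label{as:rate}
For some $n_2>0$, $N^{1+n_2}\log N=o(T)$.
\end{assumption}

\begin{assumption}[Factors and Covariance Matrix]\label{as:factor}
(i) The process $\{F_{\M,t}\}$ is strictly stationary and independent of the process $\{\varepsilon_t(\M)\}$. For some $c_1,c_2>0$, $P(|f_{j,t}|>s)\le\exp\{-(s/c_2)^{c_1}\}$ for all $j$ and $s>0$.
(ii) For some $c_4,c_5>0$, the strong mixing coefficient of the factors at lag $\ell$ is at most $\exp(-c_5\ell^{c_4})$.
(iii) The eigenvalues of $\Sigma$ lie in $(2a,b/2)$ for constants $a,b>0$.
\end{assumption}

\begin{assumption}[Intercepts]\label{as:alpha}
For some $C_a>0$, $\alpha_i(\M)^2\ge C_aN^{-n_2}$ whenever $i\in\T\setminus\M$. If $\M\supset\T$, then $\max_{j\notin\M}\alpha_j(\M)^2=o(N^{-1/2}T^{-1})$.
\end{assumption}

\begin{assumption}[Residuals]\label{as:resid}
For $\M\ne\emptyset$, the vectors $\varepsilon_1(\M),\dots,\varepsilon_T(\M)$ are independent, with mean zero and a common covariance matrix.
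\end{assumption}

\begin{assumption}[Sharpe Ratio]\label{as:sharpe}
$\theta(\F)=O(1)$.
\end{assumption}

Assumption \ref{as:sharpe} is the condition used in Step I of the proof of Theorem 1 in FLWZ. They also require bounded loadings, $|\T|=O(N^{n_1})$ with $n_1>0$, and $n_1+2n_2<1/3$. We do not use these conditions.

\subsection{Useful Lemmas}

Write $\wh w=\wh\Sigma^{-1}\wh\mu$. The first lemma is deterministic.

\begin{lemma}\label{lem:algebra}
Suppose that the eigenvalues of $\wh\Sigma$ lie in $[a,b]$. For every $\M\ne\F$, the eigenvalues of $\wh\Omega(\M)$ lie in $[a,b]$, and
\begin{equation}\label{eq:key}
\wh\alpha(\M)=\wh\Omega(\M)\,\wh w_{\Mc},\qquad
\wh\theta(\F)-\wh\theta(\M)=\wh w_{\Mc}^\top\,\wh\Omega(\M)\,\wh w_{\Mc}.
\end{equation}
Adding a factor $j$ to $\M$ raises $\wh\theta$ by $\wh\alpha_j(\M)^2/\wh\Omega_{jj}(\M)$.
\end{lemma}

\begin{proof}
By block inversion, $\wh\Omega(\M)^{-1}$ is a principal submatrix of $\wh\Sigma^{-1}$. This gives the eigenvalue bounds. The rows of $\wh\Sigma\wh w=\wh\mu$ indexed by $\M$ say that
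\[
\wh w_\M=\wh\Sigma_{\M\M}^{-1}\big(\wh\mu_\M-\wh\Sigma_{\M\Mc}\wh w_{\Mc}\big).
\]
Substituting this into the other rows gives the first identity. Substituting it into $\wh\theta(\F)=\wh\mu^\top\wh w$ gives $\wh\theta(\F)=\wh\theta(\M)+\wh\alpha(\M)^\top\wh w_{\Mc}$, hence the second. The last claim is \eqref{eq:key} with $\M\cup\{j\}$ as the full set of factors.
\end{proof}

The second lemma contains all the probability in the proof. Put
\[
\delta=\frac{C_a}{4b^2}N^{-n_2},\qquad \xi=\Big(\sum_{j\notin\T}\wh w_j^4\Big)^{1/2}.
\]

\begin{lemma}\label{lem:prob}
Under Assumptions \ref{as:rate}--\ref{as:sharpe}, there is a constant $K$ such that:
\begin{enumerate}
\item[(i)] w.h.p., the eigenvalues of $\wh\Sigma$ lie in $[a,b]$ and $1+\wh\theta(\M)\le K$ for all $\M$;
\item[(ii)] w.h.p., $\min_{i\in\T}\wh w_i^2\ge\delta$; moreover, $\xi=O_p(\sqrt N/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
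By the tail bound, the moments of $f_{j,t}$ of each fixed order are uniformly bounded.

(i) The regression on the first factor can be written as
\[
F_t-\mu=\beta x_t+e_t,\qquad x_t=f_{1,t}-\mu_1 .
\]
Here $\beta$ is the first column of $\Sigma$ divided by $\Sigma_{11}$, and $e_t$ is $\varepsilon_t(\{1\})$ with a zero as first coordinate. Let $\Gamma=\mathrm{Cov}(e_t)=\Sigma-\Sigma_{11}\beta\beta^\top$. Then $\|\beta\|\le b/a$, $\|\Gamma\|\le b$, and
\begin{align*}
\wh\mu-\mu&=\beta\bar x+\bar e,\\
\wh\Sigma-\Sigma&=(\overline{x^2}-\Sigma_{11})\beta\beta^\top
+\beta\,\overline{xe}^{\,\top}+\overline{xe}\,\beta^\top
+(\overline{ee^\top}-\Gamma)-(\wh\mu-\mu)(\wh\mu-\mu)^\top .
\end{align*}
By \eqref{eq:dav}, the scalars $\bar x$ and $\overline{x^2}-\Sigma_{11}$ have mean square $O(1/T)$. By independence, $E\|\bar e\|^2=\tr(\Gamma)/T$ and $E\|\overline{xe}\|^2=\Sigma_{11}\tr(\Gamma)/T$, and both are $O(N/T)$.

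It remains to treat $\overline{ee^\top}$. Fix $p>1$ with $(1+n_2)(1-1/p)>1$. Since $\|e_t\|\le(1+b/a)\|F_t-\mu\|$, Minkowski's inequality gives $E\|e_t\|^{2p}=O(N^p)$. Hence
\[
E\max_t\|e_t\|^2\le\Big(\sum_tE\|e_t\|^{2p}\Big)^{1/p}=O(NT^{1/p}),
\]
and \eqref{eq:rud} applies with $\Delta=O(NT^{1/p-1}\log N)\to0$.

Thus $\|\wh\mu-\mu\|$ and $\|\wh\Sigma-\Sigma\|$ are $o_p(1)$, which proves the eigenvalue claim. The constant $K$ exists because $\wh\theta(\M)\le\|\wh\mu\|^2/a$ and $\|\mu\|^2\le b\,\theta(\F)=O(1)$.

(ii) For a fixed model $\M$, let $h_t=1-(F_{\M,t}-\wh\mu_\M)^\top\wh\Sigma_{\M\M}^{-1}\wh\mu_\M$. Direct calculation gives
\[
\bar h=1,\qquad \overline{hF_\M}=0,\qquad \overline{hF_{\Mc}}=\wh\alpha(\M),\qquad \overline{h^2}=1+\wh\theta(\M).
\]
Multiplying \eqref{eq:span} by $h_t$ and averaging yields the usual formula for the intercept,
\begin{equation}\label{eq:intercept}
\wh\alpha(\M)-\alpha(\M)=\sqrt{\frac{1+\wh\theta(\M)}{T}}\;\sum_tv_t\,\varepsilon_t(\M),
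\qquad v=h/\|h\|.
\end{equation}
The unit vector $v$ depends only on the regressors, so it is independent of the residuals. (If $\wh\Sigma_{\M\M}$ is singular, let $v$ be any fixed unit vector. This does not occur on the event in (i).)

Take $\M=\F\setminus\{j\}$. Write $\gamma_j$, $\wh\gamma_j$, and $Z_j$ for the alpha, its estimate, and the sum in \eqref{eq:intercept}, all of which are now scalars. By independence, the residual satisfies $\varepsilon_t=E(f_{j,t}-\mu_j\mid\varepsilon_t)$. Expanding $Z_j^4$ conditionally on $v$ and then using Jensen's inequality, we get
\[
EZ_j^4\le3\max_tE\varepsilon_t^4\le3E(f_{j,1}-\mu_j)^4=O(1)
\]
uniformly in $j$. Part (i) and Markov's inequality give
\begin{equation}\label{eq:four}
\sum_{j=1}^N(\wh\gamma_j-\gamma_j)^4=O_p(N/T^2).
\end{equation}
Also, on the event in (i), Lemma \ref{lem:algebra} gives $|\wh\gamma_j|/b\le|\wh w_j|\le|\wh\gamma_j|/a$ for all $j$.

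For $i\in\T$, Assumption \ref{as:alpha} gives $\gamma_i^2\ge C_aN^{-n_2}$, while $\max_j(\wh\gamma_j-\gamma_j)^2=o_p(N^{-n_2})$ by \eqref{eq:four}. So $\min_{i\in\T}\wh w_i^2\ge\delta$ w.h.p. For $j\notin\T$, the model $\F\setminus\{j\}$ contains $\T$, so $\sum_{j\notin\T}\gamma_j^4=o(T^{-2})$. With \eqref{eq:four}, this gives $\xi^2=O_p(N/T^2)$.
\end{proof}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|\wh w_{\Mc}\|^2\le|\Mc|^{1/2}\,\xi\qquad\text{for every }\M\supset\T .
\end{equation}
In particular, $\|\wh w_{\Tc}\|^2=O_p(N/T)=o_p(\delta)$. Let $\mathcal E$ be the event on which the bounds in Lemma \ref{lem:prob}(i) hold and
\begin{equation}\label{eq:event}
\min_{i\in\T}\wh w_i^2\ge\delta,\qquad \|\wh w_{\Tc}\|\le\frac{a}{2b}\sqrt\delta .
\end{equation}
Then $P(\mathcal E)\to1$. On this one event, the test separates the models that contain $\T$ from all others.

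\begin{lemma}\label{lem:gap}
There is a constant $c_0>0$ such that, on $\mathcal E$ and for large $N$,
\begin{align}
\HDA(\M)&>c_0TN^{-1/2-n_2}&&\text{for every }\M\not\supset\T,\label{eq:under}\\
\HDA(\M)&\le(b^2/a)\,T\xi&&\text{for every }\M\supset\T.\label{eq:over}
\end{align}
\end{lemma}

\begin{proof}
The case $\M=\F$ is trivial, so let $n=|\Mc|\ge1$. The eigenvalues of $\wh\Omega(\M)$ lie in $[a,b]$, and hence so do its diagonal entries. The associated correlation matrix $R$ therefore has $\|R\|\le b/a$ and $\tr(R)=n$. Together with \eqref{eq:key}, this gives
\begin{equation}\label{eq:Q}
\frac{a^2}{b}\|\wh w_{\Mc}\|^2\le Q(\M)\le\frac{b^2}{a}\|\wh w_{\Mc}\|^2,
\qquad
1\le\kappa(\M)\le\frac{\tr(R^2)}{n}\le\frac ba .
\end{equation}

If $\M\not\supset\T$, then $\|\wh w_{\Mc}\|^2\ge\delta$. The numerator of \eqref{eq:hda} is at least $a^2T\delta/(bK)-N$. This exceeds $a^2T\delta/(2bK)$ for large $N$, because $N=o(T\delta)$. The denominator is at most $\sqrt{2Nb/a}$, and \eqref{eq:under} follows.

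If $\M\supset\T$, then $\HDA(\M)\le TQ(\M)/\sqrt n$. Now \eqref{eq:Q} and \eqref{eq:cs} give \eqref{eq:over}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}

We work on $\mathcal E$, first counting steps and then applying the stopping rule.

\medskip\noindent{\sc Step I.}
Suppose that $J=\T\setminus\M$ is nonempty, and split $\Mc$ into $J$ and $L=\Mc\setminus\T$. Dropping the argument $\M$, we obtain from \eqref{eq:key} and \eqref{eq:event} that
\[
\|\wh\alpha_J\|=\|\wh\Omega_{JJ}\wh w_J+\wh\Omega_{JL}\wh w_L\|
\ge a\|\wh w_J\|-b\|\wh w_{\Tc}\|\ge\frac a2\sqrt{|J|\,\delta}.
\]
So some $j\in J$ has $\wh\alpha_j^2\ge a^2\delta/4$, and adding it raises $\wh\theta$ by at least $a^2\delta/(4b)$. The factor that FSE chooses gains at least as much. Since $0\le\wh\theta\le K$,
\[
k^*\le\frac{4bK}{a^2\delta}=O(N^{n_2}).
\]

\noindent{\sc Step II.}
By \eqref{eq:under}, FSE cannot stop before step $k^*$, so $\T\subset\M_b^F$. If $z_1/\sqrt N\to\infty$, then \eqref{eq:over} and $T\xi=O_p(\sqrt N)$ show that w.h.p.\ it stops at step $k^*$. \qed

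\subsection{Proof of Theorem \ref{thm:select}}

Since $T\xi=O_p(\sqrt N)$, w.h.p.\ both $\mathcal E$ and $(b^2/a)T\xi<z_2$ hold. On this event, Lemma \ref{lem:gap} shows that $\M_b^F\supset\T$, and that BSE accepts a proposed model if and only if it contains $\T$. Let $\M\supset\T$ be the current model.

\medskip\noindent{\sc Case I} (Overfitting: $\M\ne\T$).
By \eqref{eq:key} and \eqref{eq:event}, deleting a factor of $\M\setminus\T$ leaves a shortfall from $\wh\theta(\F)$ of at most
\[
b\|\wh w_{\Tc}\|^2\le\frac{a^2\delta}{4b}<a\delta .
\]
Deleting a factor of $\T$ leaves a shortfall of at least $a\delta$. So BSE proposes a deletion from $\M\setminus\T$, and the proposal is accepted.

\medskip\noindent{\sc Case II} (Exact fit: $\M=\T$).
Every proposal omits a risk factor and is rejected.

\medskip
Thus BSE deletes exactly the factors of $\M_b^F\setminus\T$ and returns $\T$. \qed

\section{Illustration Examples}\label{sec:examples}

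One Gaussian design justifies the three points in Section \ref{sec:findings}. Fix $n_1,n_2>0$ with $n_1+2n_2<1/3$, and an integer $s$ with $1\le s\le N^{n_1}$. Let $T=N^{10}$ and let the $F_t$ be independent $\mathcal N(\mu,I)$ vectors, where
\[
\mu_1=N^{-n_2/2},\qquad \mu_2=\dots=\mu_{s+1}=1,\qquad \mu_j=0\ \text{ for }j>s+1 .
\]
All four numbered assumptions of FLWZ hold with $\T=\{1,\dots,s+1\}$. Assumption \ref{as:sharpe} holds if $s=1$.

Entrywise second moments give $\|\wh\Sigma-I\|+\|\wh\mu-\mu\|=O_p(N^{-4})$, and hence $\|\wh w-\mu\|=O_p(N^{-3})$. Lemma \ref{lem:algebra} and \eqref{eq:Q} apply with $a$ and $b$ replaced by the extreme eigenvalues of $\wh\Sigma$, which are $1+O_p(N^{-4})$.

\paragraph{The Sharpe ratio bound and the constant.}
Deleting factor 1 from $\T$ leaves a shortfall of $\{1+o_p(1)\}N^{-n_2}$, and any other deletion leaves $1+o_p(1)$. So w.h.p.\ the proposal of BSE at $\T$ is $\T\setminus\{1\}$. By \eqref{eq:hda} and \eqref{eq:Q},
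\[
\HDA(\T\setminus\{1\})=\{1+o_p(1)\}\frac{z}{\sqrt2},
\qquad z=\frac{TN^{-1/2-n_2}}{1+s}.
\]
With $z_2=z$ this proposal is accepted w.h.p., so $P(\M_b^{F+B}=\T)\to0$. The case $s=1$ shows that $c_0$ cannot be arbitrary. For $s=\lfloor N^{n_1}\rfloor$ we have $z=o(TN^{-1/2-n_2})$, so no positive constant works without Assumption \ref{as:sharpe}.

\paragraph{Model size at a fixed significance level.}
Let $s=1$, let $\M_b=\T$, and fix $z_1$. By \eqref{eq:intercept}, the variables
\[
G_j=\sqrt{T/\{1+\wh\theta(\T)\}}\;\wh\alpha_j(\T),\qquad j\notin\T,
\]
are independent standard normals. We have $T\|\wh w_{\Tc}\|^2=O_p(N)$. By \eqref{eq:key}, uniformly over $\M\supset\T$, both $\wh\alpha(\M)$ and the subvector $\wh\alpha(\T)_{\Mc}$ lie within $O_p(N^{-4})\|\wh w_{\Tc}\|$ of $\wh w_{\Mc}$, and $\wh\theta(\M)-\wh\theta(\T)=O_p(N/T)$. The numerator of \eqref{eq:hda} is therefore $\sum_{j\notin\M}(G_j^2-1)+o_p(1)$.

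Since $\max_jG_j^2=O_p(\log N)$, removing at most $N^{1/3}$ terms changes this sum by $o_p(\sqrt N)$. Hence, uniformly over $\M\supset\T$ with $|\M|\le N^{1/3}$,
\[
\HDA(\M)=\frac1{\sqrt{2N}}\sum_{j\notin\T}(G_j^2-1)+o_p(1).
\]
The central limit theorem gives $P(|\M_b^F|>N^{1/3})\to1-\Phi(z_1)>0$, where $\Phi$ is the standard normal distribution function. So an upper bound on $z_1$ alone does not imply $|\M_b^F|=O_p(N^{n_1+2n_2})$.

\end{document}
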